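# Dynamical Synapses Storing Rhythms in the Levina–Herrmann–Geisel Network

Claude

*Autonomous unpublished manuscript*

**Self-organized criticality [1] has been proposed as the origin of neuronal avalanches [2], and criticality as a basis for information storage [3] and sensitivity to stimuli [4]. Levina, Herrmann and Geisel [5] argued that depressing synapses lead a fully connected network of non-leaky integrate-and-fire neurons to a critical state, described by the real solution of a self-consistency equation. Here we ask what the complex solutions of that equation mean. We prove that an infinite family of them yields almost conserved quantities of the spiking network, which therefore acts as a memory. We assume a maximal synaptic strength $\alpha>1$, independent uniform initial potentials, and Poisson inputs of size $N^{-\gamma}$ as the number $N$ of neurons tends to infinity. For $0<\gamma<1$ the network repeats, with a fixed period and a diverging number of times, whatever pattern of activity a common excitatory stimulus has left in it. For $\gamma<1/5$ the exponentials of the spike times obey the linear heat equation, on a time scale proportional to the square of the mean avalanche size. In this range, any smooth positive firing rate with the right period and mean can be written into the network by a stimulus that is vanishingly weak compared with the background input. Meanwhile the synaptic strengths at the spikes converge in mean square to their critical value.**

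Ref. [5] replaces the dynamical synapses by static ones of the same mean strength, for which the avalanche statistics are known [6]. It finds that a perturbation of the mean strength disappears within a few spikes. Later work has mostly asked whether the resulting state is critical or only hovers around criticality [7,8].

Depression is also known to produce population bursts [9]. Linear stability analysis of asynchronous firing leads to complex roots near the harmonics of the firing rate [10]. For leaky neurons with escape noise and depression, a rigorous criterion for local stability of the mean-field limit has recently been obtained [11].

Here we follow the finite network of Ref. [5] arbitrarily far from its steady state and over diverging times. We find that the return of the mean synaptic strength does not imply the return of the network. The critical strength is shared by an infinite-dimensional family of rhythms, and the slow motion within this family can be solved.

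We measure time in units of the synaptic recovery time and set the threshold to one. Neuron $i$ receives external kicks of size $\varepsilon=I^{\rm ext}=N^{-\gamma}$, counted by independent Poisson processes $K_i$ of rate $\nu$. This is the continuous-time form of the drive in Ref. [5]. Let $n_i$ count the spikes of neuron $i$, and let $w_i$ be the strength of its outgoing synapses, called $uJ$ in Ref. [5]. The dynamics is

$$
dh_i=\varepsilon\,dK_i+dH-dn_i,\qquad dH=dS+\frac1N\sum_i w_i\,dn_i,\qquad dw_i=(\alpha-w_i)\,dt-u\,w_i\,dn_i .\tag{1}
$$

A spike uses the value of $w_i$ just before it, and avalanches take no time. The parameters $\alpha>1$, $0<u<1$ and $\nu>0$ are fixed. The function $H$ is the accumulated input common to all neurons. It includes a *stimulus* $S$, which is deterministic, nondecreasing and right-continuous.

The network is started at some time $\le-1$, with independent uniform potentials $h_i\in[0,1)$ and $w_i=\alpha$. The starting time and the stimulus up to and including time $0$ are arbitrary and may depend on $N$. We observe the network from time $0$ on, and count $H$ and $S$ from that time. We abbreviate

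$$
q=1-u,\quad b=\alpha-1,\quad c=\log\Big(1+\frac ub\Big),\quad a=qe^{-c},\quad \lambda=1+\frac{(1-a)\nu\varepsilon}{b},\quad \eta=\frac{\log^2N}{\sqrt{N\varepsilon}} .
$$

A synapse that is used at strength $1$ needs exactly the time $c$ to return to strength $1$.

Apart from a factor $N/(N-1)$, the self-consistency equation (4) of Ref. [5] for the mean inter-spike interval $z$ reads

$$
\frac{\alpha(1-e^{-z})}{1-qe^{-z}}=1-\nu\varepsilon z,\qquad\text{that is,}\qquad e^{z}=e^{c}\,\frac{b+a\nu\varepsilon z}{b+\nu\varepsilon z}.\tag{2}
$$

For each integer $j$ and small $\varepsilon$, the implicit function theorem gives a root $z_j$ near $\zeta_j=c+2\pi\mathrm i j$. Expanding the logarithm of (2) gives

$$
\lambda z_j=\zeta_j+\frac{(1-a^2)\nu^2}{2b^2}\,\varepsilon^2\zeta_j^2+O(\varepsilon^3).\tag{3}
$$

The real root $z_0$ determines the mean-field strength $w_*=1-\nu\varepsilon z_0$. With each $z_j$ we associate $\beta_j=1-\nu(e^{\varepsilon z_j}-1)$, $A_j=1-qe^{-z_j}$ and

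$$
P_j=e^{\beta_jt-z_jH},\qquad X_j=\frac1N\sum_i(\alpha-w_i)e^{z_j(h_i-1)},\qquad Q_j=P_j\,(X_j+\nu\varepsilon A_j).\tag{4}
$$

In **Methods** we show that $dQ_j=-A_jP_j\,dS$ up to a small error. In the absence of a stimulus, each $Q_j$ is thus almost conserved.

To express this in terms of spikes, let $T(x)$ be the time of the $\lceil N\lambda x\rceil$-th spike after time $0$, with $T(0)=0$. A unit of $x$ is one *lap*, in which nearly every neuron fires exactly once. Flat pieces of $T$ are large avalanches, and jumps of $T$ are silences.

**Theorem 1 (replay).** *Let $0<\gamma<1$, and suppose that there is no stimulus after time $0$. If $k_N(\varepsilon^2+\eta)\to0$, then*

$$
\max_{0\le k\le k_N}\int_0^1\big|T(k+x)-T(x)-kc\big|^2dx\to0\quad\text{in probability.}
$$

The intuition is that the neurons share their recurrent input and so fire in a nearly fixed cyclic order. Activity spreads only when the neurons next in line have recovered to a strength close to $1$. Each synapse therefore acts as a timer that schedules its neuron's next spike a time $c$ after the last one.

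We next consider longer times and allow a weak resonant stimulus,

$$
dS=\varepsilon^2f(\varepsilon^2t,t)\,dt\qquad(t>0).\tag{5}
$$

Here $f(\sigma,\theta)\ge0$ is bounded, $c$-periodic in $\theta$, and uniformly continuous apart from finitely many jumps in $\sigma$. This stimulus is smaller than the background input $\nu\varepsilon$ by a factor of order $\varepsilon$. Put

$$
E_k(x)=e^{T(k+x)-kc},\qquad F(\sigma,E)=\int_0^Ef(\sigma,\log|y|)\,dy,
$$

$$
D=\frac\nu2+\frac{(1-a^2)\nu^2}{2b^2c},\qquad \chi=\frac{1-a}{bc}.
$$

**Theorem 2 (slow evolution).** *Let $0<\gamma<1/5$ and $\sigma_*>0$, and assume (5). Let $E(\sigma,x)$ be the mild solution of*

$$
\partial_\sigma E=D\,\partial_x^2E-\chi\,\partial_xF(\sigma,E),\qquad E(\sigma,x+1)=e^cE(\sigma,x),\tag{6}
$$

*with $E(0,x)=E_0(x)$ for $0<x<1$. Then*

$$
\max_{0\le k\le\sigma_*/(c\varepsilon^2)}\int_0^1\big|E_k(x)-E(c\varepsilon^2k,x)\big|^2dx\to0\quad\text{in probability.}
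$$

*Moreover, with probability tending to one, the average of $(w-w_*)^2$ over all spikes in $(0,\sigma_*/\varepsilon^2]$ is $O(\varepsilon^2)$.*

The first lap need not be smooth or close to steady firing. It may contain system-wide avalanches and silences.

Without a stimulus, (6) is the heat equation. Its modes are $e^{\zeta_jx+D\zeta_j^2\sigma}$, one for each root $z_j$. Relative to the mode $j=0$, the $j$-th mode decays by a factor $e$ in

$$
\frac{\nu^2c}{4\pi^2j^2D}\,\langle L\rangle^2
$$

periods, where $\langle L\rangle=1/(\nu c\varepsilon)$ is the mean avalanche size to leading order.

If $E$ is smooth with $\partial_xE>0$, we can invert $\theta=\log E(\sigma,x)$. The firing rate per neuron, in the sense of spike counts in fixed time windows, is then $r(\varepsilon^2t,t)$ with $r=\partial_\theta x$. Since $\partial_xE=e^\theta/r$ and $\partial_\sigma x=-\partial_\sigma E/\partial_xE$, Eq. (6) becomes

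$$
\partial_\sigma x=\chi f-D\,(1+\partial_\theta)\frac1r .\tag{7}
$$

For $f=0$, the $\theta$-derivative of (7) is a nonlinear diffusion equation whose linearizability is known from the theory of porous media [12]. Equations (6) and (7) also describe how a rhythm is written into the network.

**Corollary.** *Let $0<\gamma<1/5$. Suppose that before time $0$ the network has been running without stimulus for a time much longer than $\varepsilon^{-2}$. Limits of $E_0$ are meant in $L^2(0,1)$, in probability.*

*(a) Steady state. If $S$ has no jump at time $0$, then $E_0(x)\to e^{cx}$. The firing rate is the constant $1/c$.*

*(b) Echo of a pulse. Let $S$ jump by $p\in(0,u/c-b)$ at time $0$, and define $m\in(0,1)$ by $p=b\int_0^m(e^{cy}-1)\,dy$. The pulse evokes $(m+o(1))N$ spikes, and*

$$
E_0(x)\to\begin{cases}e^{c(x+m)},&0<x<1-m,\\ (1-a)e^c+ae^{c(x+m)},&1-m<x<1.\end{cases}
$$

*Without further stimulus, each of the next $o(\varepsilon^{-2})$ periods therefore contains, in the limit, a phase of raised activity and a silence of length $-\log\big(a+(1-a)e^{-cm}\big)$.*

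*(c) Arbitrary waveforms. Let $r_1$ be smooth, positive and $c$-periodic with $\int_0^cr_1=1$. There is a stimulus of the form (5), vanishing for $\sigma>1$, that takes the steady state to the rate $r(1,\cdot)=r_1$.*

*(d) Resonance. Let $f=f_0(1+\cos\omega\theta)$ with $f_0>0$ and $\omega=2\pi j/c$, $j\ge1$. As $\sigma\to\infty$, the rate given by (6) converges to*

$$
r(\theta)=\frac1{\sqrt{c^2+B^2}+B\cos(\omega\theta-\arctan\omega)},\qquad B=\frac{\chi f_0}{D\sqrt{1+\omega^2}} .
$$

The static network of strength $w_*$ has neither echo nor resonance. Let $n$ be its number of spikes per neuron. Over a bounded time interval, the increments satisfy $\Delta H=w_*\Delta n+\Delta S$. Since the potentials stay equidistributed, they also satisfy $\Delta n=\Delta H+\nu\varepsilon\Delta t+O(N^{-1/2}\log N)$. For $\gamma<1/2$ this gives

$$
z_0\,\Delta n=\Delta t+\Delta S/(\nu\varepsilon)+o(1).
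$$

The static network thus copies its present input, as uncoupled perfect integrators do [13], and the stimulus (5) has no effect in the limit. The equivalence of static and dynamical synapses proposed in Ref. [5] does not extend to the response to stimuli.

Our results have several limits.

- We use the criterion of Ref. [5] for criticality, namely that the strength at the spikes tends to $1$. We make no claim about the distribution of avalanche sizes.
- The exponent $1/5$ is where our bound $\eta$ on the overshoot of the potentials during an avalanche reaches $\varepsilon^2$. We have not proved that Theorem 2 fails beyond it.
- Leak, transmission delays and partial connectivity are not covered.

The published simulations lie outside the regime of Theorem 2. Those of Ref. [7] use $\gamma=1$ and $\gamma\approx0.65$. The expansion (3) for $j=1$ requires $2\pi\nu\varepsilon/b\ll1$, and this number is about $4$ in Fig. 1 of Ref. [5].

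To summarize, the real root of the self-consistency equation fixes the mean firing rate, and the complex roots $z_j$ label the harmonics of a stored rhythm. For $\gamma<1/5$, the depression that holds the synapses at the critical strength also turns the network into a delay line, whose contents fade according to the heat equation.

## Methods

Constants $C$ and error terms may depend on the fixed parameters, on $f$ and $\sigma_*$, and on the index $j$. They do not depend on the starting time or the past stimulus. All estimates hold with probability tending to one, uniformly for

$$
0\le t\le t_{\max}=(\sigma_*+1)/(\varepsilon^2+\eta).
$$

We assume (5) and, unless stated otherwise, only $0<\gamma<1$. For Theorem 1 take $f=0$ and $\sigma_*=1$. The idea of resolving bursts by using the accumulated activity as a clock is known from mean-field equations with blow-up [14].

The $l$-th spike of neuron $i$ within an avalanche has strength $w_iq^{l-1}$, whatever the order of firing. Hence the avalanche is finite and its outcome does not depend on that order. We let the neurons fire one at a time, highest potential first.

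A *stage* is the state of the network between avalanches or just after one of these spikes. The *overshoot* of a spike is $d=h_i-1$ just before it. A spike caused directly by a kick is a *trigger*, and it has $d<\varepsilon$.

**Concentration.** In this step and the next, $K_i$ and $H$ are counted from the start of the network and vanish before it. Let $h_i^0$ be the initial potentials. For $\xi=(t,y)$ put

$$
n_i(\xi)=\lfloor h_i^0+\varepsilon K_i(t)+y\rfloor .
$$

Neuron $i$ has fired $n_i(t,H(t))$ times by time $t$. For points $\xi_0\le\xi_1\le\xi_2$, ordered in both coordinates, put

$$
Y(\xi_0,\xi_1,\xi_2)=\frac1N\sum_i\Big(q^{n_i(\xi_1)-n_i(\xi_0)}-q^{n_i(\xi_2)-n_i(\xi_0)}\Big).
$$

Simultaneously for all such triples with times in $[-N,N]$ and $t_2-t_1\le1$, we have

$$
|Y-\mathbb EY|\le C\log N\,\sqrt{\frac{\min(y_2-y_1,1)+\varepsilon}{N}} .\tag{8}
$$

Indeed, for a fixed triple the summands are independent and lie in $[0,1]$. Each is nonzero with probability at most $y_2-y_1+\nu\varepsilon$. Bernstein's inequality gives (8) with failure probability at most $2e^{-\log^2N/C}$.

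By periodicity and geometric decay it suffices to consider $y_0\in[0,1)$ and $y_1,y_2\le N$. A union bound covers the grid of mesh $1/N$. By Chernoff's bound, in each grid cell at most $\log^2N$ of the functions $n_i$ are nonconstant. Rounding down to the grid therefore costs $O(N^{-1}\log^2N)$, which proves (8). As (8) is uniform, it may be used at random points.

Three further bounds follow from exponential inequalities and union bounds in the same way.

1. For all $t\in[0,N]$, the fraction of the points $h_i^0+\varepsilon K_i(t)\bmod1$ in any arc differs from the length of the arc by $O(N^{-1/2}\log N)$. At each fixed time these points are independent and uniform.
2. No neuron receives more than $\log^2N$ kicks in a unit time interval in $[0,N]$.
3. Each martingale $\frac1N\sum_i\int g_i\,(dK_i-\nu\,dt)$ used below, with bounded predictable $g_i$, varies by $O(N^{-1/2}\log N)$ on every such interval.

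Note that $N^{-1/2}\log N\le\eta$.

**The network cannot become appreciably supercritical.** Fix $t\ge0$ and put $t'=t-2\eta$. Solving (1) for $w_i$ gives

$$
w_i(t')=\alpha\int_0^\infty e^{-v}\,q^{\,n_i(t',H(t'))-n_i(t'-v,H(t'-v))}\,dv .
$$

Take $(t',H(t'))\le\xi_1\le\xi_2$ with $t_2\le t$. Let $G(\xi_1,\xi_2)$ be the input that the spikes numbered $n_i(\xi_1)+1,\dots,n_i(\xi_2)$ of all neurons would deliver if recovery stopped at time $t'$. Summing geometric series gives

$$
G(\xi_1,\xi_2)=\frac\alpha u\int_0^\infty e^{-v}\,Y\big((t'-v,H(t'-v)),\xi_1,\xi_2\big)\,dv .
$$

If $h$ is uniform on $[0,1)$, the function $y\mapsto\mathbb E\,q^{\lfloor h+y\rfloor}$ has derivative $-uq^{\lfloor y\rfloor}$. Times before $-N$ contribute an exponentially small amount. Thus, up to an error bounded as in (8),

$$
G(\xi_1,\xi_2)\simeq\mathbb E\int_{y_1+\varepsilon(K(t_1)-K(t'))}^{y_2+\varepsilon(K(t_2)-K(t'))}W(y)\,dy,\tag{9}
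$$

where

$$
W(y)=\alpha\int_0^\infty e^{-v}\,\mathbb E\,q^{\lfloor y-H(t'-v)+\varepsilon(K(t')-K(t'-v))\rfloor}\,dv .
$$

The expectations are over an independent copy $K$ of the kick process, with the path $H$ held fixed. The function $W$ is nonincreasing, and $W(y+1)=qW(y)$.

We claim that $W(H(t'+\eta))\le1+\eta$. Suppose not. Then $W>1+\eta$ up to $H(t'+\eta)$, and $W\ge q$ on the following unit interval. Recovery only adds input, so (9) shows that $\mu=H(t'+\eta)-H(t')$ satisfies

$$
\mu\ge(1+\eta)\mu+q\varepsilon(1-e^{-\nu\eta})-C\log N\sqrt{(\mu+\varepsilon)/N}.
$$

It follows that $\eta(\mu+\varepsilon)\le C\log N\sqrt{(\mu+\varepsilon)/N}$. Hence $\eta\le C\log N/\sqrt{N\varepsilon}$, which is false for large $N$. This proves the claim.

Now take $t_1\in[t'+\eta,t]$ and $y\ge0$, and apply (9) with $\xi_1=(t_1,H(t_1))$ and $\xi_2=(t,H(t_1)+y)$. The claim gives

$$
G\le\int_0^y(1+\eta)q^{\lfloor v\rfloor}dv+C\eta\le y+C\eta .
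$$

Recovery after time $t'$ adds at most $2\alpha\eta/u$ to the input. Taking $t_1\uparrow t$ or $t_1=t$, we conclude that *advancing $H$ by $y$ from $H(t-)$ or from $H(t)$ at time $t$ releases an input of at most $y+C\eta$.*

Consider a spike that is not a trigger and whose neuron reaches threshold at $H=H(t-)+y$. All earlier spikes of the avalanche reach threshold no later. Hence $d\le C\eta$. Taking $y=1$ from $H(t)$ makes every neuron fire once, which bounds the mean strength $\bar w=\frac1N\sum_iw_i$. This mean only decreases during an avalanche. Together with bound 1, we obtain at every stage

$$
\bar w\le1+C\eta,\qquad \sup_{0\le y\le1}\Big|\frac1N\#\{i:h_i\le y\}-y\Big|\le C\eta .\tag{10}
$$

From now on all counts start at time $0$. Let $n$ be the number of spikes divided by $N$. By (10), the mean potential is always $\frac12+O(\eta)$. Averaging the first equation in (1) and using bound 3 therefore gives

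$$
n=H+\nu\varepsilon t+o(1).\tag{11}
$$

Equation (1) also gives $u\,d(H-S)=(\alpha-\bar w)\,dt-d\bar w$. So the recurrent input in a unit of time is at most $2\alpha/u$. By (10), $H$ grows by at least $1$ in any interval of length $t_*=2(\alpha+u)/b$, and every neuron fires in such an interval.

**The almost conserved quantities.** We drop the index $j$. Consider the evolution from an integer time $\kappa$ to any stage in $[\kappa,\kappa+1]$. We write $\Delta$ for increments, and $\sum'$ for $1/N$ times a sum over spikes, with all quantities evaluated just before the spike. The sign $\approx$ means equality up to $C|P(\kappa)|R_\kappa$, where

$$
R_\kappa=\eta+\frac\varepsilon N\sum_{\text{triggers in }(\kappa,\kappa+1]}|w-1| .
$$

Since $H$ is nondecreasing and $\operatorname{Re}z>0$, we have $|P|\le C|P(\kappa)|$ on this interval. By (10) and bound 3, the interval contains at most $CN(\varepsilon+\eta)$ triggers. Hence

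$$
R_\kappa\le C(\varepsilon^2+\eta).\tag{12}
$$

The quantity $Pe^{z(h_i-1)}$ is unchanged by common input. It grows at rate $\beta$, is multiplied by $e^{\varepsilon z}$ at a kick, and is multiplied by $e^{-z}$ when neuron $i$ fires. After the kicks are compensated, its growth rate is $\beta+\nu(e^{\varepsilon z}-1)=1$. This cancels the decay of $\alpha-w_i$ between spikes. At a spike, Eq. (2) gives

$$
(\alpha-qw)e^{-z}-(\alpha-w)=A\,\big(w-(1-\nu\varepsilon z)\big).
$$

Therefore, by bound 3,

$$
\Delta(PX)\approx A\,{\sum}'wPe^{zd}-A(1-\nu\varepsilon z)\,{\sum}'Pe^{zd}.\tag{13}
$$

We evaluate the two sums in turn. For $U=\frac1N\sum_ie^{z(h_i-1)}$ the same reasoning gives

$$
\Delta(PU)\approx\int PU\,dt-(1-e^{-z}){\sum}'Pe^{zd}.
$$

By (10), $U=(1-e^{-z})/z+O(\eta)$. Hence

$$
{\sum}'Pe^{zd}\approx\frac1z\Big(\int P\,dt-\Delta P\Big).\tag{14}
$$

Each spike multiplies $P$ by $e^{-zw/N}$, and $\sum'w\le C$. Hence

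$$
{\sum}'wP\approx\frac1z\Big(\beta\int P\,dt-\Delta P\Big)-\int P\,dS .
$$

In the sum $\sum'wP(e^{zd}-1)$, the spikes that are not triggers contribute $O(\eta|P(\kappa)|)$. For the triggers we replace $w$ by $1$, at a cost included in $R_\kappa$. A kick to a neuron with $h_i\ge1-\varepsilon$ produces a trigger with $d=h_i+\varepsilon-1$. By (10) and bound 3,

$$
{\sum}'wP(e^{zd}-1)\approx\nu\int_0^\varepsilon(e^{zy}-1)\,dy\int P\,dt=\Big(\frac{1-\beta}z-\nu\varepsilon\Big)\int P\,dt .
$$

Adding the last two relations gives

$$
{\sum}'wPe^{zd}\approx\frac1z\Big(\int P\,dt-\Delta P\Big)-\nu\varepsilon\int P\,dt-\int P\,dS.\tag{15}
$$

When (14) and (15) are inserted in (13), the integrals $\int P\,dt$ cancel. What remains is $\Delta(PX)\approx-\nu\varepsilon A\,\Delta P-A\int P\,dS$. Thus

$$
\Big|\Delta Q_j+A_j\int P_j\,dS\Big|\le C\,|P_j(\kappa)|\,R_\kappa.\tag{16}
$$

**Consequences of the real root.** By (10), $X_0\ge e^{-z_0}(b-C\eta)$. So $Q_0/P_0$ lies between two positive constants. By (5), (12) and (16), $\log Q_0$ changes by $O(\varepsilon^2+\eta)$ per unit time. Hence $\log P_0=\beta_0t-z_0H$ is bounded up to time $t_{\max}$.

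Now use $\beta_j=1-\nu\varepsilon z_j-\frac12\nu\varepsilon^2z_j^2+O(\varepsilon^3)$ together with (3) and (11). With $x=n/\lambda$, we obtain

$$
t=z_0n+O(1)=cx+O(1),\qquad P_j=\exp\big(t-\zeta_jx-D\zeta_j^2\varepsilon^2t+o(1)\big).\tag{17}
$$

In particular, each $P_j$ is bounded.

To improve (12), consider

$$
\varphi(w)=\log\frac{\alpha-qw}{\alpha-w}.
$$

It satisfies $\varphi''\ge(1-q^2)/\alpha^2$ on $[0,\alpha)$, and $\varphi(w_*)=z_0$ by (2). The quantity $\log(\alpha-w_i)$ decreases at unit rate and jumps by $\varphi(w)$ at a spike. It is bounded for $t\ge t_*$, because neuron $i$ has then fired within the last $t_*$ time units.

Summing over the spikes in $(t_*,t_{\max}]$ therefore gives $\sum'\varphi(w)=t_{\max}+O(1)$. Since $S=O(1)$, Eqs. (11) and (17) at $t=t_{\max}$ yield

$$
{\sum}'\big(\varphi(w)-\varphi(w_*)\big)=t-z_0n+O(1)=O(1),
$$

$$
{\sum}'(w-w_*)=H-n+\nu\varepsilon z_0n+O(1)=O(1).
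$$

Uniform convexity of $\varphi$ now implies

$$
{\sum}'(w-w_*)^2=O(1).\tag{18}
$$

The spikes in $(0,t_*]$ add only $O(1)$ to this sum.

Let $\gamma<1/5$, so that $\eta=o(\varepsilon^2)$. By (17), the number of spikes in $(0,\sigma_*/\varepsilon^2]$ is of order $N\varepsilon^{-2}$. Hence (18) proves the last assertion of Theorem 2. It also gives $\sum'(w-1)^2=O(1)$. There are $O(N/\varepsilon)$ triggers up to time $t_{\max}$, so the Cauchy–Schwarz inequality yields

$$
\sum_{\kappa+1\le t_{\max}}R_\kappa=O\big(\eta\,\varepsilon^{-2}+\sqrt\varepsilon\big)=o(1).\tag{19}
$$

**From synapses to spike times.** Fix the stage just after spike number $\lceil N\lambda x\rceil$, or time $0$ if $x=0$. Let the $l$-th subsequent spike occur after a time $t_l$, with strength $w^{(l)}$.

Suppose the next spike of neuron $i$ has rank $l$. Then $t_l\le t_*$ and $\alpha-w_i=(\alpha-w^{(l)})e^{t_l}$. By bound 2 and the bounds on the overshoot, $H$ has meanwhile grown by $1-h_i+o(1)$. By (11), this means $l/N=1-h_i+o(1)$.

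These $N$ spikes thus all have rank at most $N+o(N)$. They coincide with the first $N\lambda$ subsequent spikes up to $o(N)$ exceptions, whose times $t_l$ are bounded by (17). Hence

$$
X_j=\frac1N\sum_{l\le N\lambda}(\alpha-w^{(l)})\,e^{t_l-\zeta_jl/(N\lambda)}+o(1).
$$

The partial sums of $(w^{(l)}-1)/N$ are increments of $H-S-n$ over a bounded time, so they are $o(1)$. The exponential factor has bounded variation in $l$. Summation by parts therefore lets us replace $\alpha-w^{(l)}$ by $b$. With (17), we obtain at this stage

$$
Q_j=b\,e^{-D\zeta_j^2c\varepsilon^2x}\int_x^{x+1}e^{T(y)-\zeta_jy}\,dy+o(1).\tag{20}
$$

**Proof of the theorems.** For a function $g$ on $[0,1]$ put

$$
\hat g(j)=\int_0^1g(x)e^{-\zeta_jx}dx,\qquad\|g\|^2=\sum_j|\hat g(j)|^2=\int_0^1|g|^2e^{-2cx}dx .
$$

For an integer $x=k$, the integral in (20) is $\hat E_k(j)$. The functions $E_k$ are nondecreasing, and by (17) they lie between two positive constants. Hence $|\hat E_k(j)|\le C/|j|$ for $j\neq0$, with $C$ independent of $j$ and $k$. It thus suffices to control finitely many coefficients.

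In Theorem 1, the relevant errors (12) sum to $o(1)$, and $\varepsilon^2k\to0$. So (16) and (20) give $\hat E_k(j)=\hat E_0(j)+o(1)$. It follows that $\|E_k-E_0\|\to0$ uniformly in $k\le k_N$. Taking logarithms proves Theorem 1.

For Theorem 2 we must evaluate the stimulus term in (16). Put $\sigma_k=c\varepsilon^2k$ and $F_k=F(\sigma_k,\cdot)$. Periodicity of $f$ gives $F_k(e^cE)=e^cF_k(E)$. By (17), lap $k$ contributes to $\int P_j\,dS$ the amount

$$
\varepsilon^2e^{-D\zeta_j^2\sigma_k}\int_{T(k)}^{T(k+1)}e^{t-\zeta_jn(t)/\lambda}f(\sigma_k,t)\,dt+o(\varepsilon^2).
$$

The boundedly many laps near a jump of $f$ are exceptions, and they contribute $O(\varepsilon^2)$ in total. Since $n(t)<\lambda x$ is equivalent to $t<T(x)$, integration by parts shows that the integral equals

$$
F_k(E_{k+1}(0))-F_k(E_k(0))+\zeta_j\,\widehat{F_k(E_k)}(j).
$$

When we sum over the laps, the first two terms contribute $o(1)$. This follows by summation by parts, because $e^{-D\zeta_j^2\sigma_k}F_k$ changes by $o(1)$ from one lap to the next.

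Put $E^N(\sigma)=E_{\lfloor\sigma/(c\varepsilon^2)\rfloor}$. Combining (16), (19) and (20) with $A_j\to1-a$, we find, uniformly for $\sigma\le\sigma_*$,

$$
\widehat{E^N(\sigma)}(j)=e^{D\zeta_j^2\sigma}\hat E_0(j)-\chi\zeta_j\int_0^\sigma e^{D\zeta_j^2(\sigma-\sigma')}\,\widehat{F(\sigma',E^N(\sigma'))}(j)\,d\sigma'+o(1).\tag{21}
$$

Without the error term, (21) is the definition of a mild solution of (6). The function $F$ is Lipschitz in $E$, and $\sup_j|\zeta_je^{D\zeta_j^2\sigma}|\le C\sigma^{-1/2}$. The contraction principle therefore gives a unique solution in $C([0,\sigma_*];L^2)$, which depends continuously on $E_0$.

Uniformly bounded monotone functions form a compact set in $L^2$. Hence the solutions also range in a compact set, and their Fourier tails are uniformly small. Using (21) for $|j|\le J$ and the tail bounds for $|j|>J$, we get

$$
\|E^N(\sigma)-E(\sigma)\|\le\delta_J+o(1)+C\int_0^\sigma\frac{\|E^N(\sigma')-E(\sigma')\|}{\sqrt{\sigma-\sigma'}}\,d\sigma' .
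$$

Here $C$ is independent of $J$, and $\delta_J\to0$ as $J\to\infty$. Iterate this inequality once and apply Gronwall's lemma. Letting first $N$ and then $J$ tend to infinity proves Theorem 2. ∎

**Proof of the corollary.** Consider the measure

$$
\rho=\frac1{bN}\sum_i(\alpha-w_i)\,\delta_{1-h_i}
$$

at time $0$. By (20) with $x=0$, we have $\hat E_0(j)=\int e^{-\zeta_jy}\rho(dy)+o(1)$. By (10), limit points of $\rho$ have no atoms. Thus $E_0$ converges to a function $g$ exactly when $\rho$ converges weakly to $g(y)\,dy$.

(a) The measure $\rho$ does not depend on the later stimulus, so we may assume that there is none. Apply (16), (19) and (20) from the earlier origin $-\sigma/\varepsilon^2$.

Consider $e^{T(y)-cy}$ on any unit interval within two laps of time $0$. The ratio of its $j$-th Fourier coefficient to its mean is at most $e^{-4\pi^2j^2D\sigma}+o(1)$ in modulus. Let $N\to\infty$ and then $\sigma\to\infty$. By the tail bound above, $T(y)-cy$ is asymptotically constant in measure on each of these intervals.

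The intervals overlap and $T$ is monotone. So $T(y)-cy$ is asymptotically constant, uniformly on the laps just before and just after time $0$. Since the spike times change sign between these two laps, $T(x)\to cx$ in the original numbering.

(b) By (a), $\rho\to e^{cy}dy$ just before the pulse. Advancing $H$ by $y\le1$ then releases, in the limit, the input $\int_0^y(\alpha-be^{cv})\,dv$. The excess of the total input over $y$ converges uniformly to $p-b\int_0^y(e^{cv}-1)\,dv$. This function is strictly decreasing and vanishes at $m$, so the avalanche stops at $y=m+o(1)$.

A neuron at distance $y>m$ from threshold moves to $x=y-m$ and keeps its strength. A neuron at $y<m$ moves to $x=y-m+1$, and its value of $(\alpha-w)/b$ is replaced by

$$
\frac{\alpha-qw}{b}=(1-a)e^c+ae^c\,\frac{\alpha-w}b .
$$

This gives the stated limit of $\rho$, and hence of $E_0$. By Theorem 1 the pattern repeats. The silence has length $\log\big(e^cg(0+)/g(1-)\big)$, where $g$ is the limit of $E_0$.

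(c) For $0\le\sigma\le1$ take

$$
x(\sigma,\theta)=(1-\sigma)\frac\theta c+\sigma\int_0^\theta r_1+V\sigma ,
$$

and define $f$ by (7). This $f$ is smooth and $c$-periodic, and it is nonnegative if the constant $V$ is large. The relation $E(\sigma,x(\sigma,\theta))=e^\theta$ defines a smooth solution of (6) with $E(0,x)=e^{cx}$. The claim follows from (a) and Theorem 2.

(d) The stated rate satisfies $\int_0^cr=1$, and it makes the right side of (7) a constant $V$. It therefore gives an increasing travelling wave $E_*(x-V\sigma)$ of (6).

Any solution considered here starts between two translates of this wave. By the maximum principle it stays between them, and the closest such translates move monotonically towards each other. By parabolic regularity, the time shifts of the solution have smooth limit points in the moving frame. Each limit point is a solution that lies below the limiting upper translate and touches it. By the strong maximum principle the two coincide, which proves the convergence. ∎
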